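# Ordered Workers or Ordered Questions? Sharp Rates and a Logarithmic Computational Gap in Crowd Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permutation-based model of Shah, Balakrishnan and Wainwright assumes that crowd workers can be ordered by ability and that questions can be ordered by difficulty. We ask what each assumption achieves without the other. Suppose that each of $n$ workers answers each of $d\ge n$ questions with probability $p$. If only the workers are ordered, the minimax difficulty-weighted risk is of order $\sqrt{\log(np)}/(np)$, and we attain it in nearly linear time. If only the questions are ordered, the minimax risk is of order $1/(np)$, as in the Dawid–Skene model. For $d\asymp n$, however, every polynomial estimator of degree at most $n^{0.99}$ then has worst-case risk at least of order $\log(np)/(np)$, and a convex program attains this rate. Thus the question order is the more valuable assumption statistically, while the low-degree evidence says that the worker order is the more valuable one for efficient estimators.

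## 1 Introduction

When labels are collected from a crowd, neither the correct answers nor the reliability of the workers is known, and structural assumptions are needed to improve on a majority vote. The Dawid–Skene model [2] gives each worker a single accuracy. Shah, Balakrishnan and Wainwright [12] replaced it by two qualitative assumptions: a better worker is better on every question, and an easier question is easier for every worker. They proved that this much larger model has the same minimax risk up to logarithmic factors. Pilliat [9] later attained that risk in polynomial time, again up to logarithmic factors, using only the first assumption.

This may suggest that the order on the questions is superfluous. We show instead that the two orders do different jobs. Removing the question order has a statistical cost and creates no computational gap. Removing the worker order has no statistical cost but creates a computational gap.

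The table gives the optimal risk multiplied by $np$, up to universal constants, when $d\asymp n$. Here $\Lambda=\log_2(2np)$.

| Assumption | All estimators | Efficient estimators |
|---|---|---|
| Dawid–Skene | $1$ | $1$ |
| Only workers ordered | $\sqrt\Lambda$ | $\sqrt\Lambda$ |
| Only questions ordered | $1$ | $\Lambda$ |

The upper bounds in the last column are attained in polynomial time. The lower bound in the bottom right cell holds for polynomials of degree up to $n^{0.99}$. Every other lower bound holds for all estimators.

Our contributions are the following.

- We determine the minimax risk with ordered workers, and attain it with a nearly linear-time estimator that does not know the order.
- We show that ordered questions alone give the Dawid–Skene rate.
- We give a convex program whose guarantee needs no order at all. It has risk $O(\Lambda/(np))$ under either assumption and is robust to misspecification.
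- We prove a low-degree lower bound for ordered questions that matches this program when $d\asymp n$.

Section 2 sets up the problem and reviews earlier work. Section 3 states the results, Section 4 proves them, and Section 5 lists open questions.

## 2 Background and model formulation

### 2.1 Observation model

We use the setting of [12]. The correct answers form a vector $x^*\in\{-1,1\}^d$. When asked question $j$, worker $i$ is correct with probability $Q^*_{ij}=(1+M_{ij})/2$. We observe a matrix $Y$ of independent entries with
$$\mathbb P(Y_{ij}=\pm x_j^*)=p\,\frac{1\pm M_{ij}}2,\qquad \mathbb P(Y_{ij}=0)=1-p .$$
As in regimes (R1) and (R2) of [12], we assume throughout that $p$ is known and that
$$M\in[0,1]^{n\times d},\qquad p\ge 1/n,\qquad d\ge n .$$

We consider two classes of such matrices.

- $\mathbb C_{\rm work}$: after some permutation of the workers, every column of $M$ is non-increasing.
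- $\mathbb C_{\rm ques}$: after some permutation of the questions, every row of $M$ is non-increasing.

The permutations are unknown. The permutation-based model is $\mathbb C_{\rm Perm}=\mathbb C_{\rm work}\cap\mathbb C_{\rm ques}$. It contains the Dawid–Skene class $\mathbb C_{\rm DS}$ of matrices with identical columns.

### 2.2 Evaluating estimators

The $Q^*$-loss of [12] is
$$\mathcal L(\hat x,x^*)=\frac1{4nd}\sum_{i,j}M_{ij}^2(\hat x_j-x_j^*)^2 .$$
For a sign vector $\hat x$, let $W=\{j:\hat x_j\ne x_j^*\}$ and let $M_W$ consist of the columns in $W$. Then $\mathcal L=\|M_W\|_F^2/(nd)\le1$.

The definition also applies to real-valued $\hat x$, and taking signs increases the loss by a factor of at most four. An estimator has *degree $D$* if each coordinate is a real polynomial of degree at most $D$ in the entries of $Y$.

We write $c,C$ for positive universal constants. By Theorem 1(b) of [12], every estimator satisfies
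$$\sup_{x^*,\,M\in\mathbb C_{\rm DS}}\mathbb E\,\mathcal L(\hat x,x^*)\ge \frac{c}{np}. \tag{1}$$

### 2.3 Related work

Over $\mathbb C_{\rm Perm}$, the paper [12] proves high-probability bounds of order $\log^2d/(np)$ for least squares and $\log d/\sqrt{np}$ for the efficient OBI-WAN estimator. The closest later work is that of Pilliat [9], whose polynomial-time method is optimal over $\mathbb C_{\rm work}$ up to logarithmic factors. We are not aware of earlier results on label recovery over $\mathbb C_{\rm ques}$.

For ranking workers when the labels are known, see [10] and the survey [1]. A basic tool there reduces a monotone matrix to a single block at a logarithmic cost. The effects studied here lie inside that cost, and come from many blocks acting together. Graf, Carpentier and Verzelen [6] have suggested multiscale matrices as a source of hardness for matrix estimation.

Several of our tools have precedents. The factor $\sqrt\Lambda$ has the same origin as the $\sqrt{\log n}$ squared testing radius of the monotone cone found by Wei, Wainwright and Guntuboyina [14]. Scoring a worker by agreement with the others is standard [7]. Repeatedly discarding low scorers is used to find hidden cliques [3], and our bound on the probability of discarding a good worker follows median elimination [4].

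Low-degree lower bounds for estimation were introduced by Schramm and Wein [11]. We follow the strategy of Sohn and Wein [13], which combines Bessel's inequality with a certificate indexed by connected graphs. See [5] for sharp results in the rank-one spiked model with a fixed prior. Our prior has a growing number of nested scales, and we build its certificate by resampling one vertex at a time.

## 3 Main results

Two of our estimators use the following functions. For $v>0$, let $\kappa_v(s)$ be $s/(4\sqrt{\max(v,1)})$ clipped to $[-1,1]$, and put
$$H_v(s)=\min\{s^2/v,\,|s|\},\qquad \phi_v(s)=\kappa_v(s)+\operatorname{sign}(s)H_v(s).$$
Both $\kappa_v$ and $\phi_v$ are odd and non-decreasing.

### 3.1 The HAN estimator: When only the workers are ordered

The estimator consists of Halving and Aggregating Nonlinearly. Let $K=\lfloor\log_2(np)\rfloor$, $S_0=[n]$ and $J_0=[d]$, and write $n_\ell=|S_\ell|$.

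- **Step 1 (Halving).** For $\ell=0,\dots,K-1$, form $T_\ell$ by including each question of $J_\ell$ independently with probability $q_\ell=1/(4(\ell+1)^2)$. Set $J_{\ell+1}=J_\ell\setminus T_\ell$. Give each $i\in S_\ell$ the score
$$Z_i=\sum_{j\in T_\ell}Y_{ij}\,\kappa_{pn_\ell}\Big(\sum_{k\in S_\ell\setminus\{i\}}Y_{kj}\Big).$$
Let $S_{\ell+1}$ be the $\lfloor n_\ell/2\rfloor$ highest scorers, with ties broken by index, and let $B_\ell=S_\ell\setminus S_{\ell+1}$. At the end, set $B_K=S_K$.
- **Step 2 (Aggregating).** With $w_\ell=\max\{(\ell+1)^{-1},(K+1)^{-1/2}\}$, label each unused question $j\in J_K$ by the sign of
$$\sum_{\ell=0}^K w_\ell\,\phi_{p|B_\ell|}\Big(\sum_{i\in B_\ell}Y_{ij}\Big). \tag{2}$$

Repeat these steps on the same data with fresh random sets until every question has been labeled. Keep the first label given to each question. A pass labels a given question with probability at least $1-\sum_\ell q_\ell>1/2$, so the expected running time is $O(nd\log(2d))$.

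**Theorem 1.** *(a) For every $x^*$ and every $M\in\mathbb C_{\rm work}$,*
$$\mathbb E\,\mathcal L(\hat x_{\rm HAN},x^*)\le C\frac{\sqrt\Lambda}{np}.$$
*(b) Every estimator, even one that knows the order of the workers, satisfies*
$$\sup_{x^*,\,M\in\mathbb C_{\rm work}}\mathbb E\,\mathcal L(\hat x,x^*)\ge c\frac{\sqrt\Lambda}{np}.$$

The proof is in Sections 4.1 and 4.2. The class studied in [9] is therefore strictly harder than the Dawid–Skene class. Not knowing the worker order costs only a constant factor, even in nearly linear time.

### 3.2 Minimax risk when only the questions are ordered

For nonempty $T\subseteq[d]$ and $x\in\{-1,1\}^d$, define
$$\Phi(T,x)=\sum_{i=1}^n\phi_{p|T|}\Big(\sum_{j\in T}x_jY_{ij}\Big).$$
Let $h_t=3t\log(ed/t)$ and $\rho_t=C_0(\sqrt{nh_t}+h_t)$, where $C_0$ is a large universal constant. Let $\hat x_{\rm scan}$ be any $x$ such that $\Phi(T,x)\ge-\rho_{|T|}$ for all $T$. If there is none, choose it arbitrarily.

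**Theorem 2.** *For every $x^*$ and every $M\in\mathbb C_{\rm ques}$,*
$$\mathbb E\,\mathcal L(\hat x_{\rm scan},x^*)\le\frac C{np}.$$

The proof is in Section 4.3. By (1), every class between $\mathbb C_{\rm DS}$ and $\mathbb C_{\rm ques}$ has minimax risk of order $1/(np)$. This estimator uses exhaustive search, so we next ask what can be done efficiently.

### 3.3 The SOLO estimator

The name stands for Spectral Optimization, Lacking Orderings.

- **Step 0 (Trimming).** Obtain $\tilde Y$ by setting to zero every row and column of $Y$ with more than $2(n+d)p$ nonzero entries.
- **Step 1 (Optimizing).** Over $z\in[0,1]^d$ and $A^+,A^-\in[0,p]^{n\times d}$, minimize to additive accuracy $1$ the convex function
$$\max\Big\{\|\tilde Y\operatorname{diag}(z)-A^+\|_{\rm op},\ \|\tilde Y\operatorname{diag}(1-z)+A^-\|_{\rm op}\Big\}.$$
- **Step 2 (Rounding).** Set $\hat x_j=1$ if $z_j\ge1/2$, and $\hat x_j=-1$ otherwise.

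Step 1 is a bounded semidefinite program, so the estimator runs in polynomial time.

**Theorem 3.** *For every $x^*$ and every $M\in[0,1]^{n\times d}$, the following hold.*

*(a) The set $W$ of questions mislabeled by SOLO satisfies $\mathbb E\|M_W\|_{\rm op}^2\le Cd/p$.*

*(b) The risk satisfies*
$$\mathbb E\,\mathcal L(\hat x_{\rm SOLO},x^*)\le C\frac{\Lambda}{np}+C\min_{M'\in\mathbb C_{\rm work}\cup\mathbb C_{\rm ques}}\frac{\|M-M'\|_F^2}{nd}.$$

The proof is in Section 4.4. Part (a) also bounds the risk by $C\operatorname{rank}(M)/(np)$. In particular, SOLO is optimal up to a constant for the Dawid–Skene model and for the rank-one intermediate model of [12].

### 3.4 A computational barrier when only the questions are ordered

**Theorem 4.** *For $1\le D\le n$, every estimator of degree $D$ satisfies*
$$\sup_{x^*,\,M\in\mathbb C_{\rm ques}}\mathbb E\,\mathcal L(\hat x,x^*)\ge\frac c{np}\Big(1+\sqrt{\frac nd}\,\log\min\Big\{np,\frac nD\Big\}\Big).$$

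The proof is in Section 4.5. For $d\asymp n$ and $D\le n^{0.99}$, the bound is of order $\Lambda/(np)$ and matches Theorem 3. Improving on that rate by an unbounded factor requires degree $n^{1-o(1)}$. For $D\le n^{0.99}$, the gap to Theorem 2 persists whenever $d=o(n\Lambda^2)$.

Theorem 4 is an unconditional statement about polynomials. Reading it as a barrier for all polynomial-time algorithms relies on the low-degree heuristic [11, 13].

**Remark (Why the orders differ).** The hard instance has on the order of $\Lambda$ teams of workers. Successive teams are more accurate, but on smaller and smaller nested sets of questions. Each team is just too weak to be located by a low-degree method, and each adds the same amount to the loss. Ordered workers rule this out. If worker $1$ is the best, then
$$\|M\|_F^2\le\sum_jM_{1j}\sum_iM_{ij},$$
so that worker's agreement with the crowd collects the signal from all scales at once.

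## 4 Proofs

### 4.1 Proof of Theorem 1(a): HAN with ordered workers

We need a lemma on sums of answers, proved in Section 4.1.1.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N\in\{-1,0,1\}$ be independent, with $\mathbb P(\xi_k=\pm1)=p(1\pm m_k)/2$ and $m_k\in[0,1]$. Put $S=\sum_k\xi_k$, $v=pN$, $\mu=\mathbb ES$ and $\theta=\mu/\sqrt v$. Then:*

*(a) $\mathbb E\,\kappa_v(S)\ge\frac3{16}\min\{1,\mu/\sqrt{\max(v,1)}\}$.*

*(b) For a universal $\lambda_0>0$ and all $\lambda\in[0,\lambda_0]$, we have $\mathbb E\,e^{-\lambda\phi_v(S)}\le\exp(-c\lambda\theta^2+C\lambda^2)$.*

Negating a column of $Y$ preserves the scores and negates its statistic (2). Counting a zero statistic as an error, we may therefore assume $x^*=\mathbf 1$. The passes are i.i.d. given $Y$, and the event $j\in J_K$ is independent of $Y$ and has probability above $1/2$. At the cost of a factor two, it suffices to bound the loss on $J_K$ in one pass.

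Let $\mathcal F_\ell$ be generated by $T_0,\dots,T_{\ell-1}$ and the columns of $Y$ in these sets. Given $\mathcal F_\ell$, the sets $S_\ell,J_\ell$ are fixed and the columns in $J_\ell$ have their original law. Define
$$\sigma_{\ell j}=\sum_{i\in S_\ell}M_{ij},\qquad \gamma_{\ell j}=\sqrt{\frac p{n_\ell}}\,\sigma_{\ell j},\qquad \theta_{\ell j}=\sqrt{\frac p{|B_\ell|}}\sum_{i\in B_\ell}M_{ij},\qquad A_j=\sum_{\ell=0}^Kw_\ell\theta_{\ell j}^2 .$$

**Step 1: The error probability.** We have $\sum_\ell w_\ell^2\le3$. Apply Lemma 1(b) with $\lambda=\lambda_0w_\ell$ to the independent terms of (2). By Markov's inequality, given $\mathcal F_K$, a question $j\in J_K$ is mislabeled with probability at most $\psi_j:=Ce^{-cA_j}$.

The blocks $B_\ell,\dots,B_K$ partition $S_\ell$, and $|B_m|\le2^{-(m-\ell)}n_\ell$. Hence
$$\gamma_{\ell j}\le\sum_{m\ge\ell}2^{-(m-\ell)/2}\theta_{mj}.$$
Young's convolution inequality gives $\sum_\ell\gamma_{\ell j}^2\le C\sum_\ell\theta_{\ell j}^2\le C\sqrt\Lambda\,A_j$. Cauchy–Schwarz and $1/w_m\le m+1$ give $\gamma_{\ell j}^2\le C(\ell+1)A_j$. Therefore
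$$\psi_j\sum_\ell\gamma_{\ell j}^2\le C\sqrt\Lambda,\qquad \psi_j\le\frac{C\sqrt{\ell+1}}{\max(1,\gamma_{\ell j})}. \tag{3}$$

**Step 2: The signal lost by halving.** Fix a true order of the workers. For $\ell<K$, let $o_\ell$ be the $\lceil n_\ell/4\rceil$-th best worker in $S_\ell$, so that $M_{o_\ell j}\le4\sigma_{\ell j}/n_\ell$. Put
$$e^\ell_{ij}=(M_{ij}-M_{o_\ell j})_+,\qquad J'_\ell=\{j\in J_\ell:\sigma_{\ell j}\ge4\},\qquad R_\ell=\sum_{j\in J'_\ell}\sum_{i\in B_\ell}\frac{(e^\ell_{ij})^2}{\max(1,\gamma_{\ell j})}.$$
The next lemma is proved in Section 4.1.2.

**Lemma 2.** *For $\ell<K$, we have $\mathbb ER_\ell\le C(\ell+1)\sqrt{n_\ell d}/p$.*

**Step 3: Combining the bounds.** Fix $j\in J_K$ and split $\sum_iM_{ij}^2$ over the blocks. The block $B_K$ contributes at most $|B_K|\le2/p$. The blocks with $\sigma_{\ell j}<4$ all lie in the first $S_\ell$ with this property, so together they contribute at most $4$. On the other blocks, use $M_{ij}^2\le2M_{o_\ell j}^2+2(e_{ij}^\ell)^2$. This gives
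$$\sum_iM_{ij}^2\le\frac6p+\sum_{\ell<K:\ \sigma_{\ell j}\ge4}\Big(\frac{32\gamma_{\ell j}^2}p+2\sum_{i\in B_\ell}(e^\ell_{ij})^2\Big).$$
Multiply by $\psi_j$ and sum over $j\in J_K$. By (3), Lemma 2 and $n_\ell\le2^{-\ell}n$,
$$\mathbb E\sum_{j\in J_K}\psi_j\sum_iM_{ij}^2\le\frac{Cd\sqrt\Lambda}p+C\sum_{\ell<K}\sqrt{\ell+1}\;\mathbb ER_\ell\le C\,\frac{d\sqrt\Lambda+\sqrt{nd}}p .$$
Dividing by $nd$ and using $d\ge n$ proves the claim. ∎

#### 4.1.1 Proof of Lemma 1

Let $\mathbb E_t$ denote expectation when every $m_k$ is replaced by $tm_k$, where $t\in[0,1]$. Let $S^{-k}=S-\xi_k$. For any function $h$,
$$\frac d{dt}\mathbb E_th(S)=\sum_k\frac{pm_k}2\,\mathbb E_t\big[h(S^{-k}+1)-h(S^{-k}-1)\big]. \tag{4}$$
If $h$ is odd and non-decreasing, then $\mathbb E_th(S)$ therefore starts at zero and is non-decreasing in $t$.

(a) Assume $\mu>0$, and let $r=\sqrt{\max(v,1)}$ and $t\le\min(1,r/\mu)$. Then $S^{-k}$ has mean in $[0,r]$ and variance at most $r^2$. So $|S^{-k}|\le3r\le4r-1$ with probability at least $3/4$. On this event, the bracket in (4) for $h=\kappa_v$ equals $1/(2r)$. The derivative is thus at least $3\mu/(16r)$, and integrating proves (a).

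(b) Let $X=H_v(S-\mu)$. Bernstein's inequality gives $\mathbb P(X\ge y)\le2e^{-y/4}$, so $\mathbb Ee^{X/8}\le3$. Since $\mu\le v$, we have $H_v(\mu/2)=\theta^2/4$. We claim that
$$\phi_v(S)\ge\theta^2/4-2X-1 .$$
This is clear if $S\ge\mu/2$. Otherwise it follows from $X\ge\theta^2/4$ and $\operatorname{sign}(S)H_v(S)\ge-X$.

For $\lambda\le1/16$, Jensen's inequality now gives $\mathbb Ee^{-\lambda\phi_v(S)}\le e^{-\lambda(\theta^2/4-19)}$. This proves (b) when $\theta^2\ge152$.

When $\theta^2<152$, we have $|\phi_v(S)|\le1+4\theta^2+4X\le C+4X$. The inequality $e^{-y}\le1-y+y^2e^{|y|}$ then gives, for small enough $\lambda_0$,
$$\mathbb Ee^{-\lambda\phi_v(S)}\le1-\lambda\,\mathbb E\phi_v(S)+C\lambda^2 .$$
The function $\phi_v-\kappa_v$ is odd and non-decreasing. So part (a) and $\mu\le v$ give $\mathbb E\phi_v(S)\ge\mathbb E\kappa_v(S)\ge\frac3{16}\min(1,\theta^2)\ge c\theta^2$. ∎

#### 4.1.2 Proof of Lemma 2

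Condition on $\mathcal F_\ell$, and drop the index $\ell$ from $o,e,\sigma,\gamma$ and $q$. Since $\ell<K$, we have $pn_\ell\ge1$. For $i\in S_\ell$, define
$$g_i=\sum_{j\in J_\ell'}e_{ij}\min(1,\gamma_j),\qquad s=\sqrt{d/(pq)} .$$

Suppose that $g_i>0$, so that $i$ is better than $o$. Let $k\in S_\ell$ be $o$ or any worse worker. For $j\in J_\ell$, put
$$h(y)=\mathbb E\,\kappa_{pn_\ell}\Big(y+\sum_{i'\in S_\ell\setminus\{i,k\}}Y_{i'j}\Big).$$
Then $\mathbb Eh(Y_{kj})=a+bM_{kj}$ and $\mathbb Eh(Y_{ij})=a+bM_{ij}$ for the same numbers $a,b$. Thus
$$\mathbb E\big[Y_{ij}h(Y_{kj})-Y_{kj}h(Y_{ij})\big]=pa(M_{ij}-M_{kj}).$$
Here $a$ is the mean of $\kappa_{pn_\ell}(\sum_{i'\in S_\ell}Y_{i'j})$ when $M_{ij}$ and $M_{kj}$ are replaced by zero. Lemma 1(a) shows that $a\ge0$. For $j\in J'_\ell$ it gives $a\ge\frac3{32}\min(1,\gamma_j)$, because $\sigma_j-2\ge\sigma_j/2$.

By worker monotonicity, $M_{ij}-M_{kj}\ge e_{ij}\ge0$ for every $j$. Hence $\mathbb E(Z_i-Z_k)\ge cqp\,g_i$. The questions contribute independently, each with second moment at most $4qp$. Chebyshev's inequality gives $\mathbb P(Z_k\ge Z_i)\le Cs^2/g_i^2$.

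If $i\in B_\ell$, then all $\lfloor n_\ell/2\rfloor$ survivors score at least $Z_i$. At most $\lceil n_\ell/4\rceil-2$ of them are better than $o$. So at least $n_\ell/4$ workers $k$ as above have $Z_k\ge Z_i$, and Markov's inequality yields
$$\mathbb P(i\in B_\ell)\le Cs^2/g_i^2 .$$

Partition $S_\ell$ into $I_0=\{i:g_i\le s\}$ and $I_r=\{i:2^{r-1}s<g_i\le2^rs\}$ for $r\ge1$. A worker in $I_r$ is discarded with probability at most $C4^{-r}$. If $i_r$ is the best worker of a nonempty $I_r$, then monotonicity gives $\sum_{i\in I_r}e_{ij}^2\le e_{i_rj}\sigma_j$ for every $j$. Therefore
$$\mathbb E[R_\ell\mid\mathcal F_\ell]\le C\sum_r4^{-r}\sum_{j\in J'_\ell}\frac{e_{i_rj}\sigma_j}{\max(1,\gamma_j)}=C\sqrt{\frac{n_\ell}p}\sum_r4^{-r}g_{i_r}\le C\sqrt{\frac{n_\ell}p}\;s .$$
Substituting the value of $s$ completes the proof. ∎

### 4.2 Proof of Theorem 1(b): Minimax lower bound

Let $k_\ell=4^{\ell-1}\lceil1/p\rceil$, and let $L\ge1$ be the largest index with $k_L\le n$. Then $L\ge\Lambda/4$. Independently for each question, draw a uniform label $x$ and a column
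$$m=\sum_{\ell=1}^L\frac{\epsilon_\ell}{10\sqrt{pk_\ell}}\,\mathbf 1_{[k_\ell]},$$
where the $\epsilon_\ell$ are independent Bernoulli variables with mean $\pi=L^{-1/2}$. This column is non-increasing and has entries in $[0,1]$. Two such columns satisfy
$$p\langle m,m'\rangle=\frac1{100}\sum_{\ell,r}2^{-|\ell-r|}\epsilon_\ell\epsilon'_r . \tag{5}$$

Fix $\ell_0$. Let $P_\pm$ be the law of the observed column given $\epsilon_{\ell_0}=1$ and $x=\pm1$, and let $P_0$ be its law when $m=0$. For independent $m,m'$ conditioned on $\epsilon_{\ell_0}=\epsilon'_{\ell_0}=1$,
$$1+\chi^2(P_\pm\|P_0)=\mathbb E\prod_i(1+pm_im'_i)\le\mathbb Ee^{p\langle m,m'\rangle}.$$
The terms of (5) that involve $\ell_0$ total at most $0.05$. For the others, use $\sum_\ell2^{-|\ell-r|}\le3$ together with $\mathbb Ee^{a\epsilon_\ell}\le e^{2\pi a}$ for $a\in[0,1]$. Averaging first over $\epsilon$ and then over $\epsilon'$ gives
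$$1+\chi^2(P_\pm\|P_0)\le e^{0.05}\,\mathbb E\exp\Big(0.06\,\pi\sum_{r\ne\ell_0}\epsilon'_r\Big)\le e^{0.05+0.12\pi^2L}<\frac54 .$$

Each of $P_\pm$ is thus within total variation $1/4$ of $P_0$. The other columns are independent of this one, so given $\epsilon_{\ell_0}=1$, any estimator mislabels the question with probability at least $1/4$. Since $p\|m\|_2^2\ge\frac1{100}\sum_\ell\epsilon_\ell$, the Bayes risk is at least $\pi L/(400np)=\sqrt L/(400np)$. ∎

### 4.3 Proof of Theorem 2: Minimax upper bound

We use a dyadic form of Hardy's inequality and its converse.

**Lemma 3.** *Order a set $W$ of columns. For each power of two $t\le|W|$, let $T_t$ consist of the first $t$ columns, and put $N(A)^2=\sum_t\|A\mathbf 1_{T_t}\|_2^2/t$. Then $N(A)\le\sqrt6\,\|A_W\|_F$. If the rows of $A_W$ are non-negative and non-increasing, then also $\|A_W\|_F\le N(A)$.*

*Proof.* The Gram matrix of the vectors $\mathbf 1_{T_t}/\sqrt t$ has entries $2^{-|k-k'|/2}$, where $t=2^k$ and $t'=2^{k'}$. Its row sums are below $6$, which proves the first claim. For a row $a_1\ge a_2\ge\dots\ge0$, we have $\sum_{t\le j<2t}a_j^2\le ta_t^2\le(\sum_{j\le t}a_j)^2/t$. Summing over $t$ and over the rows proves the second. ∎

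Fix $T$ of size $t$. Apply Lemma 1(b) to each row with $\lambda=\lambda_0\min(1,\sqrt{h_t/n})$. For large $C_0$, Markov's inequality shows that
$$\Phi(T,x^*)\ge cp\,\|M\mathbf 1_T\|_2^2/t-\rho_t \tag{6}$$
except with probability $\exp(-\lambda\rho_t+Cn\lambda^2)\le e^{-h_t}$. There are at most $e^{h_t/3}$ sets of size $t$, and $h_t\ge3\log(ed)$. So (6) holds for all $T$ outside an event of probability at most $1/d\le1/(np)$. That event contributes at most $1/(np)$ to the risk.

When (6) holds for all $T$, the vector $x^*$ is feasible, and hence so is $\hat x_{\rm scan}$. For $T\subseteq W$, oddness of $\phi_v$ gives $\Phi(T,x^*)=-\Phi(T,\hat x_{\rm scan})\le\rho_t$. Combining this with (6) gives $\|M\mathbf 1_T\|_2^2/t\le C\rho_t/p$.

Order $W$ from easiest to hardest. By Lemma 3,
$$\|M_W\|_F^2\le\frac Cp\sum_{t=2^k\le d}\rho_t\le\frac{C(\sqrt{nd}+d)}p\le\frac{Cd}p .$$
Dividing by $nd$ proves the theorem. ∎

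### 4.4 Proof of Theorem 3: SOLO

We use Theorem 2.1 of Le, Levina and Vershynin [8], in the following form. Consider a graph on $N$ vertices with independent edges of probabilities $p_{ab}$ and adjacency matrix $G$, and put $\Delta=N\max p_{ab}$. With probability at least $1-1/N$, the following holds for every set of at most $10N/\Delta$ vertices. If deleting the edges at these vertices leaves a graph $G'$ of maximum degree $\Delta'$, then
$$\|G'-\mathbb EG\|_{\rm op}\le C(\sqrt\Delta+\sqrt{\Delta'}).$$

Apply this with $N=n+d$ to the bipartite graph of answered pairs and to that of correctly answered pairs. Both have $Np/2\le\Delta\le Np$. Each vertex is trimmed with probability at most $e^{-Np/3}$, so more than $10/p$ vertices are trimmed with probability at most $Npe^{-Np/3}$.

The matrix $Y\operatorname{diag}(x^*)$ is twice the second biadjacency matrix minus the first. Hence, with probability at least $1-C/(dp)$,
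$$\|\tilde Y-pM\operatorname{diag}(x^*)\|_{\rm op}\le\nu:=C\sqrt{dp}, \tag{7}$$
where we may assume $\nu\ge1$.

**(a)** Suppose that (7) holds. The choice $z_j=\mathbf 1\{x_j^*=1\}$, $A^+=pM\operatorname{diag}(z)$, $A^-=pM\operatorname{diag}(1-z)$ has objective at most $\nu$. So the computed solution has objective at most $2\nu$.

For that solution, let $V=\{j:z_j\ge1/2,\ x_j^*=-1\}$. Restricting the first matrix in the objective to $V$ and using (7) gives
$$\big\|\big(pM\operatorname{diag}(z)+A^+\big)_V\big\|_{\rm op}\le3\nu .$$
This matrix dominates $pM_V/2\ge0$ entrywise, so $\|M_V\|_{\rm op}\le6\nu/p$. The second matrix in the objective controls $W\setminus V$ in the same way. Thus $\|M_W\|^2_{\rm op}\le Cd/p$. The failure of (7) adds at most $nd\cdot C/(dp)\le Cd/p$ to the expectation.

**(b)** Let $M'\in\mathbb C_{\rm ques}$, and order $W$ as in $M'$. Both parts of Lemma 3 and the triangle inequality give
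$$\|M_W\|_F\le N(M)+(1+\sqrt6)\|M-M'\|_F .$$
The term of $N(M)^2$ indexed by $t$ is at most $\min\{nt,\|M_W\|_{\rm op}^2\}$. The terms with $t\le d/(np)$ total at most $2d/p$, and at most $\Lambda$ terms remain. Part (a) therefore gives $\mathbb EN(M)^2\le C\Lambda d/p$.

For $M'\in\mathbb C_{\rm work}$, apply the same argument to $M_W^{\mathsf T}$ with the worker order. The terms are now at most $\min\{dt,\|M_W\|^2_{\rm op}\}$ for $t\le n$, and we split the sum at $t=1/p$. ∎

### 4.5 Proof of Theorem 4: Low-degree lower bound

Let $L=\lfloor\frac18\log_2\min(np,n/D)\rfloor$. By (1), it suffices to prove a lower bound of $c(L+1)/(p\sqrt{nd})$. If $2\sqrt{d/n}>4^L$, then $(L+1)\sqrt{n/d}\le2$ and this bound also follows from (1). So assume that $2\sqrt{d/n}\le4^L$.

Set $\varepsilon=1/100$, and draw the following variables independently.

- Each question has a uniform label $x_j$ and a level $b_j\in\{0,\dots,L\}$, with $\mathbb P(b_j\ge\ell)=8^{-\ell}$ for $\ell\le L$.
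- Each worker has a team $a_i\in\{0,\dots,L,\infty\}$, with $\mathbb P(a_i=\ell)=\sqrt{d/n}\,4^{-L}2^{-\ell}$ for $\ell\le L$.

Take $x^*=x$ and $M_{ij}=g(a_i,b_j)$, where
$$g(a,b)=\begin{cases}\varepsilon\,2^L4^a/\sqrt{dp}&\text{if }a\le b,\\0&\text{otherwise.}\end{cases}$$
The largest value of $g$ is $\delta=\varepsilon8^L/\sqrt{dp}\le\varepsilon$. Since $g$ is non-decreasing in $b$, we have $M\in\mathbb C_{\rm ques}$. Each of the teams $0,\dots,L$ contributes equally to
$$\mathbb EM_{ij}^2=\frac{\varepsilon^2(L+1)}{p\sqrt{nd}}. \tag{8}$$

**Lemma 4.** *Fix a worker $i_0$ and a question $j_0$, and condition on any values of $a_{i_0}$ and $b_{j_0}$. Under this conditional law, every polynomial $f(Y)$ of degree at most $D$ satisfies $|\mathbb E[x_{j_0}f]|\le\frac12(\mathbb Ef^2)^{1/2}$.*

The lemma gives $\mathbb E[(\hat x_j-x_j)^2\mid a_i,b_j]\ge3/4$ for all $i,j$. Since $M_{ij}$ is a function of $(a_i,b_j)$, the Bayes risk is at least $3/16$ times the quantity in (8). This proves the theorem. ∎

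#### 4.5.1 Proof of Lemma 4

View the workers and questions as the vertices of a complete bipartite graph. Their latent types are $\tau_i=a_i$ and $\tau_j=(x_j,b_j)$, and these remain independent after the conditioning. For an edge $e=\{i,j\}$, put $\mu_e(\tau)=x_jg(a_i,b_j)$. Let $\tau',\tau''$ be independent copies of $\tau$.

**Step 1: Bessel's inequality.** For any array $\mu$, let $F(\mu)=\mathbb E_\mu f(Y)$, where the $Y_e$ are independent with $\mathbb P_\mu(Y_e=\pm1)=p(1\pm\mu_e)/2$. Then $F$ is affine in each coordinate and has degree at most $D$. Write $\partial_GF$ for its mixed derivative in the coordinates of an edge set $G$.

When all $|\mu_e|\le1/2$, the scores $Y_e/(1+\mu_eY_e)$ are independent and centered, with variance $p/(1-\mu_e^2)\le2p$. Their products over distinct edge sets are orthogonal, and the inner product of $f$ with the product over $G$ is $\partial_GF(\mu)$. Applying Bessel's inequality and averaging over $\tau$ gives
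$$\sum_G(2p)^{-|G|}\,\mathbb E\big[\partial_GF(\mu(\tau))^2\big]\le\mathbb Ef^2 . \tag{9}$$

**Step 2: Resampling one vertex at a time.** We expand $\mathbb E[x_{j_0}f]=\mathbb E[x'_{j_0}F(\mu(\tau'))]$. For a vertex set $P$, let $\tau^P$ equal $\tau$ on $P$ and $\tau'$ elsewhere. Let $V(G)$ consist of $j_0$ and the endpoints of the edges of $G$.

We maintain a sum of terms of the form $\omega\,\partial_GF(\mu(\tau^P))$ with $P\subseteq V(G)$. Initially there is one term, with $\omega=1$ and $G=P=\emptyset$. In a term with $P\ne V(G)$, take the first vertex $v\in V(G)\setminus P$ in a fixed order, and substitute the exact Taylor expansion
$$\partial_GF(\mu(\tau^P))=\sum_H\ \prod_{e\in H}\big(\mu_e(\tau^P)-\mu_e(\tau^{P\cup\{v\}})\big)\ \partial_{G\cup H}F(\mu(\tau^{P\cup\{v\}})).$$
Here $H$ ranges over all sets of edges at $v$ that are disjoint from $G$. Orient the edges of $H$ away from $v$. Continue until every term has $P=V(G)$.

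The final oriented graph $\vec G$ determines the whole history of a term. So at most $2^{|G|}$ terms share an underlying graph $G$. Terms with $|G|>D$ vanish, and we discard them.

In a final term, $\omega$ depends only on the types in $V(G)$. Outside $V(G)$, we may therefore replace $\tau'$ by $\tau$ without changing the expectation. With $u_{\vec G}(\tau)=\mathbb E[x'_{j_0}\omega_{\vec G}(\tau,\tau')\mid\tau]$, we obtain
$$\mathbb E[x_{j_0}f]=\sum_{\vec G}\mathbb E\big[u_{\vec G}(\tau)\,\partial_GF(\mu(\tau))\big].$$
Cauchy–Schwarz and (9) now give
$$\mathbb E[x_{j_0}f]^2\le\Sigma\cdot\mathbb Ef^2,\qquad\text{where }\ \Sigma:=\sum_{\vec G}(4p)^{|G|}\,\mathbb Eu_{\vec G}^2 .$$
It remains to prove that $\Sigma\le1/4$.

**Step 3: Reduction to trees.** The edges that first bring a vertex into $V(G)$ form a spanning tree $T$ rooted at $j_0$. A tree edge $v\to w$ contributes to $\omega$ the factor
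$$\Delta'_{vw}=\mu_{vw}(\tau'_v,\tau'_w)-\mu_{vw}(\tau_v,\tau'_w).$$
Every other edge contributes a factor of size at most $2\delta$. Define $\Delta''_{vw}$ in the same way from $\tau''$, and put $k_{vw}=4p|\Delta'_{vw}\Delta''_{vw}|$. Since $\mathbb Eu_{\vec G}^2\le\mathbb E|\omega_{\vec G}(\tau,\tau')\,\omega_{\vec G}(\tau,\tau'')|$, we have
$$(4p)^{|G|}\,\mathbb Eu_{\vec G}^2\le(16p\delta^2)^{|G\setminus T|}\ \mathbb E\prod_{(v\to w)\in T}k_{vw}.$$

The random labels cause two cancellations. First, $u_\emptyset=\mathbb Ex'_{j_0}=0$. Second, if a question $j\ne j_0$ has degree one in $G$, then $\omega$ is odd in $x'_j$, and so $u_{\vec G}=0$. Thus we need only consider graphs in which every childless question of $T$ meets an edge outside $T$.

Fix $T$ and sum over the extra edges. Counting both orientations, each has weight $\eta:=32p\delta^2$. Since $256^L\le d/D$,
$$D\eta\le32\varepsilon^24^{-L}. \tag{10}$$
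Each extra edge joins a question of $T$ to one of the at most $D$ workers of $T$, so the sum factorizes over the questions. A question with children contributes at most $(1+\eta)^D\le2$. A childless question contributes at most $(1+\eta)^D-1\le2D\eta$.

Accordingly, define the *weight* of a rooted tree as $\prod k_{vw}$, multiplied by $2$ for each question with children and by $2D\eta$ for each childless question. Then $\Sigma$ is at most the total expected weight of all trees rooted at $j_0$ that have at least one edge.

**Step 4: Summing over trees.** Let $\Theta_v=(\tau_v,\tau'_v,\tau''_v)$. Consider the trees of height at most $h$, rooted at $v$, in which $j_0$ is not a non-root vertex. Let $U_v^h$ be their total expected weight given $\Theta_v$.

The subtrees below different children have disjoint vertex sets, so their conditional expectations factorize. After factorizing, dropping the disjointness requirement only adds non-negative terms. Hence, for a worker $i$ and a question $j$,
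$$U_i^{h+1}\le e^{s_i},\qquad U_j^{h+1}\le2D\eta+2(e^{s_j}-1),\qquad s_v:=\sum_{w\ne j_0}\mathbb E[k_{vw}U_w^h\mid\Theta_v], \tag{11}$$
where $w$ ranges over the side opposite to $v$. The term $2D\eta$ accounts for the tree with no edges.

Define
$$\Omega_j=4^{-L}(2^{b_j}+2^{b'_j})(2^{b_j}+2^{b''_j})\in[4^{1-L},4].$$
By (10), $D\eta\le8\varepsilon^2\Omega_j$. We prove by induction on $h$ that
$$U_i^h\le2,\qquad U_j^h\le176\,\varepsilon^2\Omega_j . \tag{12}$$
This holds for $h=0$, since $U^0_i=1$ and $U_j^0=2D\eta$.

*Question roots.* For $i\ne i_0$ and any level $b$,
$$\sqrt{np}\ \mathbb E\,g(a_i,b)=\varepsilon\sum_{\ell\le b}2^{\ell-L}\le2\varepsilon\,2^{b-L}.$$
We have $|\Delta'_{ji}|\le g(a'_i,b'_j)+g(a'_i,b_j)$, and similarly for $\Delta''_{ji}$. Independence of $a'_i$ and $a''_i$ therefore gives $\mathbb E[k_{ji}\mid\Theta_j]\le16\varepsilon^2\Omega_j/n$. For the remaining worker, $k_{ji_0}\le\eta/2\le4\varepsilon^2\Omega_j$.

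Using $U_i^h\le2$, we obtain $s_j\le40\varepsilon^2\Omega_j\le1$, and so
$$2(e^{s_j}-1)\le160\,\varepsilon^2\Omega_j . \tag{13}$$
Adding $2D\eta\le16\varepsilon^2\Omega_j$ proves the second bound in (12) for $h+1$.

*Worker roots.* For $j\ne j_0$, any team $a\le L$ and any fixed level $b$,
$$\sqrt{dp}\ \mathbb E\big[g(a,b'_j)\,2^{-L}(2^b+2^{b'_j})\big]\le\varepsilon4^a\Big(8^{-a}2^b+\sum_{m\ge a}4^{-m}\Big)\le3\varepsilon2^b .$$
For $a=\infty$ the left side is zero. We have $|\Delta'_{ij}|\le g(a'_i,b'_j)+g(a_i,b'_j)$, and similarly for $\Delta''_{ij}$. Independence of $b'_j$ and $b''_j$ gives
$$\mathbb E[k_{ij}\Omega_j\mid\Theta_i,b_j]\le\frac4d\,\big(6\varepsilon2^{b_j}\big)^2 .$$
Since $\mathbb E4^{b_j}\le\sum_{m\ge0}2^{-m}=2$, it follows that $s_i\le176\cdot288\,\varepsilon^4<\log2$. By (11), $U_i^{h+1}\le2$, which completes the induction.

Finally, (13) at $j=j_0$ bounds the total weight of the trees with at least one edge. Thus $\Sigma\le640\varepsilon^2<1/4$. ∎

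## 5 Discussion

The two assumptions of the permutation-based model look symmetric, but they play different roles. Ordered questions suffice for the Dawid–Skene rate. Ordered workers do not, but they allow the optimal rate to be attained in nearly linear time. Several questions remain.

- Our efficient upper bound and low-degree lower bound over $\mathbb C_{\rm ques}$ match when $d\asymp n$, but not when $d\gg n$. We conjecture that the rate $(1+\sqrt{n/d}\,\Lambda)/(np)$ is attainable in polynomial time for all $d\ge n$.
- It would be valuable to derive the gap from the planted clique conjecture. The obstacle is that a reduction must create many nested hidden sets without knowing any of them.
- Workers or questions may be ordered only within unknown groups, such as topics. Theorem 3(a) still applies in that setting, but we have not determined the sharp rates.
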